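# The Joint Sample–Memory Frontier for Binary Predictions: Adaptive Probing, Directed Information, and the Value of Returning to a Port

Claude

*Autonomous unpublished manuscript*

Classification: research note with analytic proofs. The lower bounds hold in every dimension. The matching constructions are asymptotic and assume binary answers.

## Abstract

A controller probes $d$ independent, identically distributed, finite-valued mechanism coordinates through known memoryless sensors. It retains $b$ bits and later gives a binary answer about one uniformly chosen coordinate. For fair bits read once each through a binary symmetric channel, the optimal risk is known to be $p+(1-2p)D_d(b)$, where $D_d(b)$ is the least average codebook distortion. We remove the fixed sampling design. With $\nu d$ fully adaptive probes and $Rd$ retained bits, where $\nu,R>0$, the optimal risk converges as $d\to\infty$ to the value of a convex program for one coordinate. That value is also a lower bound for every finite $d$. The rate in the program is a directed information: it charges for readings but not for sampling decisions.

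For fair bits and crossover probability $0<p<1/2$, we evaluate the frontier when $\nu\le1$, and at small rates for an explicit discrete sequence of budgets. At every other budget $\nu>1$ and every rate $0<R\le0.918$, schemes that never return to a coordinate stay a positive distance above the frontier. In particular, separate sequential tests followed by optimal compression are suboptimal there.

## 1 The question and the closest baselines

The note [14, Theorem 3.1] considers $d$ fair mechanism bits, each observed exactly once with crossover probability $p$. If $b$ bits survive until a uniform coordinate query, the optimal risk is

$$p+(1-2p)D_d(b).\tag{1}$$

Here $D_d(b)$ is the least average normalized Hamming distortion of a codebook with $2^b$ words. It is the classical random access objective [5, Theorem 5], and the limit of (1) is the binary indirect distortion–rate function [4].

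The same note then lets the controller choose its probes. With one retained bit, it shows that adaptation is useless at two coordinates and can help at three. It leaves open a joint frontier for samples and memory that scales with the dimension [14, Section 12].

We determine that frontier when both budgets are proportional to $d$. Theorem 3.1 allows any finite prior, finite menu of sensors and bounded loss, provided that the coordinates are i.i.d. and each answer is binary.

One might expect the optimum to run a sequential test at each port and then compress the outcomes. Theorem 6.1 refutes this in the model of [14]. For example, at $p=1/5$ with $25/14$ probes per port, the least possible risk is $1/7$. Separate tests need more than $0.973$ retained bits per port to approach it. A controller that interleaves probing with compression needs at most $0.898$.

Several earlier models combine acquisition with compression.

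- Liu, Simeone and Erkip [7] choose which fractions of Gaussian sources to measure. Boda and Narayan [1] sample subsets of source components.
- Permuter and Weissman [11] let actions control side information at the decoder. Simeone [12] allows repeated decoder measurements.
- Palaiyanur, Chang and Sahai [10, Theorem 5.1] solve the case of a helpful switch that sees every realization in advance.
- Closest in spirit, Zhao, Chia and Weissman [16] let one action per symbol shape the sequence to be compressed. They characterize the lossy tradeoff with causal state information and give an upper bound with noncausal information [16, Theorems 3 and 4]. The idea of letting actions depend on a first layer of the code appears in that work.

In our problem the encoder pays for every observation and may return to a port arbitrarily often. We know of no earlier matching bounds for this model.

The tools are established ones: directed information with causal conditioning [6, 8], Skorokhod's randomized embedding [13], and compression by rejection sampling [3]. Revealing a binary decision gradually also has precedent in information complexity [2]. The new step is Lemma 4.1, in which one walk, known to the decoder, times the probes for all the histories that the decoder cannot see.

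## 2 Operational contract and what is charged

Let $\Theta_1,\dots,\Theta_d$ be i.i.d. with a known law on a finite set. There is a finite menu $\mathcal A$ of sensors, each a known channel with finitely many outputs. A *probe* applies one sensor to one port $j$ and returns a fresh, conditionally independent reading of $\Theta_j$.

A *scheme* chooses each probe, or stops, as a function of everything read so far. It then retains a label $Z\in[2^b]$. The decoder maps $Z$ to answers $X_1,\dots,X_d\in\{-1,+1\}$. For a known loss $\ell$ with values in $[0,1]$, the risk under a late uniform query is

$$\frac1d\sum_{j=1}^d\mathbb E\,\ell(\Theta_j,X_j).$$

Let $\mathcal R^*_{d,b,N}$ be the least risk of a deterministic scheme that never makes more than $N$ probes.

| Resource | Allowed in the lower bounds | Used by the construction |
|---|---|---|
| Probes | At most $\nu d$ on average | At most $\nu d$ always |
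| Retained data | At most $Rd$ bits | At most $Rd$ bits |
| Randomness | Any independent seed, shared with the decoder | None |
| Workspace | Unlimited | Fits within the $Rd$ bits, for any fixed excess risk (Section 7) |

Table 1: The converse permits more than the construction needs.

A *history* $h=(a_1,y_1,\dots,a_k,y_k)$ lists the sensors and readings at one port, and $|h|=k$. We consider only histories of positive likelihood. Let $P(y\mid h,a)$ be the Bayes predictive law of the next reading, and let $\bar\ell(h,x)$ be the posterior mean of $\ell(\Theta_j,x)$.

All choices are functions of the seed and earlier readings. The likelihood of a transcript is therefore the product of the likelihoods of its $d$ histories. Consequently, given the seed and the entire past, a probe with sensor $a$ at a port with history $h$ has law $P(\cdot\mid h,a)$. Moreover, if $H_j$ is the final history of port $j$, then

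$$\text{risk}=\frac1d\sum_j\mathbb E\,\bar\ell(H_j,X_j).\tag{2}$$

Mutual information and the divergence $D(\cdot\|\cdot)$ are in nats. The rate $R$ and the binary entropy $h_2$ are in bits.

## 3 Exact reduction to one port

Consider a joint law $Q$ of an answer $X\in\{-1,+1\}$ and a finite history $H$. Write $\bot$ for the action "stop". Let $q_x(h)$ be the probability that $X=x$ and $H$ begins with $h$. For $a\in\mathcal A\cup\{\bot\}$, let $q_x(ha)$ be the probability that, in addition, the next action is $a$. Put $q=q_++q_-$.

Call $Q$ *admissible* if $\mathbb E|H|<\infty$ and

$$q(hay)=q(ha)P(y\mid h,a)\qquad(a\in\mathcal A).\tag{3}$$

Thus the readings have their true law once $X$ is averaged out. Define

$$n(Q)=\mathbb E|H|,\qquad L(Q)=\mathbb E\,\bar\ell(H,X),$$

$$\mathcal I(Q)=\sum_{h,\ a\in\mathcal A,\ x}q_x(ha)\,D\!\left(\frac{q_x(ha\,\cdot)}{q_x(ha)}\,\Big\|\,P(\cdot\mid h,a)\right),\tag{4}$$

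omitting terms of zero mass. By (3), $\mathcal I$ sums the information that each reading carries about $X$, given the preceding history and the current action. The chain rule gives

$$I(X;H)=\mathcal I(Q)+\sum_hq(h)\,I(X;\text{next action}\mid H\text{ begins with }h).\tag{5}$$

Hence $\mathcal I(Q)\le I(X;H)$, with equality when each action is a function of the history. For $\nu,R\ge0$, put

$$F(\nu,R)=\inf\{L(Q):\ Q\text{ admissible},\ n(Q)\le\nu,\ \mathcal I(Q)\le R\ln2\}.\tag{6}$$

**Theorem 3.1 (Joint sample–memory frontier).** *Assume the contract of Section 2.*

*(i) For every $d$, a possibly randomized scheme with at most $\nu d$ expected probes and $b\le Rd$ has risk at least $F(\nu,R)$.*

*(ii) For all $\nu,R>0$,*

$$\boxed{\lim_{d\to\infty}\mathcal R^*_{d,\lfloor Rd\rfloor,\lfloor\nu d\rfloor}=F(\nu,R).}$$

Sampling the ports independently and applying an ordinary source code costs $I(X;H)$ nats per port. The theorem says that the entire second term of (5) can be saved, and that no further saving is possible.

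*Proof of (i).* Let $Q$ be the law of $(X_J,H_J)$ for an independent uniform port $J$. Then $n(Q)\le\nu$, and $L(Q)$ is the risk by (2).

Let $\mathcal F_t$ be generated by the seed and the first $t$ readings. If a $t$-th probe is made, its port $j_t$, its sensor and the previous history of that port are $\mathcal F_{t-1}$-measurable. Call its reading $Y_t$. After the scheme stops, give $j_t$ and $Y_t$ constant dummy values.

Let $E_t(h,a,x)$ be the event that probe $t$ applies sensor $a$ after history $h$ and that $X_{j_t}=x$. Let $\pi_t$ be the conditional law of $Y_t$ given $\mathcal F_{t-1}$ and $X_{j_t}$. A port passes through a given history at most once, so

$$\sum_t\mathbb P(E_t(h,a,x))=d\,q_x(ha),\qquad \sum_t\mathbb E\big[\mathbf 1_{E_t(h,a,x)}\pi_t(y)\big]=d\,q_x(hay).\tag{7}$$

The union of $E_t(h,a,x)$ over $x$ belongs to $\mathcal F_{t-1}$, and on it $Y_t$ has conditional law $P(\cdot\mid h,a)$. Summing (7) over $x$ therefore proves (3).

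Given $\mathcal F_{t-1}$, the answer $X_{j_t}$ is a function of $Z$. The chain rule and data processing give

$$\begin{aligned}
b\ln2&\ge\sum_tI(Z;Y_t\mid\mathcal F_{t-1})\ge\sum_tI(X_{j_t};Y_t\mid\mathcal F_{t-1})\\
&=\sum_{h,a,x}\sum_t\mathbb E\big[\mathbf 1_{E_t(h,a,x)}D(\pi_t\|P(\cdot\mid h,a))\big]\ \ge\ d\,\mathcal I(Q).
\end{aligned}$$

The last step is Jensen's inequality with the weights in (7). Thus $Q$ is feasible in (6). □

Part (ii) is proved in Section 4. Call an admissible law *regular* if $|H|$ is bounded and both answers have positive probability with every final history in its support.

**Lemma 3.2 (Convexity and finite approximation).**

*(a) $F$ is convex, nonincreasing in each argument, and continuous on $(0,\infty)^2$.*

*(b) Restricting (6) to $|H|\le K$ gives a finite convex program whose value lies in $[F,F+\nu/K]$.*

*(c) For $\nu,R,\varepsilon>0$, some regular $Q$ has $n(Q)<\nu$, $\mathcal I(Q)<R\ln2$ and $L(Q)\le F(\nu,R)+\varepsilon$.*

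*Proof.* The constraints (3) and the functionals $n$ and $L$ are linear in $Q$. The functional $\mathcal I$ is convex by the log-sum inequality. This proves (a).

Cutting $H$ after $K$ probes, while keeping $X$, preserves admissibility and only deletes nonnegative terms from $n$ and $\mathcal I$. It changes $L$ by at most $Q(|H|>K)\le\nu/K$. This proves (b).

For (c), take a nearly optimal feasible $Q$ of bounded depth. Let $Q'$ have the same history law and an independent fair answer. Let $Q''$ have an empty history and a fair answer. Both have $\mathcal I=0$. For small $\eta>0$, the mixture $(1-2\eta)Q+\eta Q'+\eta Q''$ has the required properties. □

## 4 Attaining the bound with a steered walk

Each port will carry a provisional answer $U_t\in[-1,1]$ that moves until it reaches $\pm1$. The label records these movements for all ports jointly. A port is probed when its provisional answer reaches a level that depends on its own history. The decoder needs neither the histories nor the probe times.

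### 4.1 One port

Fix a regular $Q$. Consider only histories and actions with positive mass $q$. There are finitely many, and both $q_+$ and $q_-$ are positive on them.

We split $q_x$ into an action factor and a reading factor. Start with $\alpha_x(\varnothing)=q_x(\varnothing)$ and $\Lambda_x(\varnothing)=1$, and set

$$\alpha_x(ha)=\alpha_x(h)\frac{q_x(ha)}{q_x(h)},\qquad \alpha_x(hay)=\alpha_x(ha),\qquad \Lambda_x(hay)=\Lambda_x(h)\frac{q_x(hay)}{q_x(ha)P(y\mid h,a)}.$$

Let $P(h)$ be the product of the predictive probabilities along $h$. Induction gives

$$q_x(h)=\alpha_x(h)\Lambda_x(h)P(h),\qquad q_x(ha)=\alpha_x(ha)\Lambda_x(h)P(h).\tag{8}$$

Define

$$\alpha=\alpha_++\alpha_-,\qquad u=\frac{\alpha_+-\alpha_-}{\alpha}\in(-1,1),\qquad \Lambda(r,h)=\sum_{x=\pm1}\frac{1+xr}{2}\Lambda_x(h).$$

The function $\Lambda(\cdot,h)$ is positive and affine on $[-1,1]$.

Two identities drive the construction. Since $\sum_a\alpha_x(ha)=\alpha_x(h)$, the weights $\omega(a\mid h)=\alpha(ha)/\alpha(h)$ form a probability vector on $\mathcal A\cup\{\bot\}$, and

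$$\sum_a\omega(a\mid h)\,u(ha)=u(h).\tag{9}$$

Also, by (8) and (3),

$$\Lambda(u(ha),hay)=\frac{q(hay)}{\alpha(ha)P(hay)}=\frac{q(ha)}{\alpha(ha)P(h)}=\Lambda(u(ha),h).\tag{10}$$

**The walk.** Let $\mathcal G$ consist of all values of $u$ together with $\pm1$. Let $\Pi$ be the Markov kernel on $\mathcal G$ that fixes $\pm1$ and moves every other point to one of its two neighbors, with the probabilities that preserve the mean. Start at $U_0=u(\varnothing)$.

**The controller.** Consider the polytope of probability vectors satisfying (9). Each extreme point is supported either on one action with $u(ha)=u(h)$, or on two actions with $u(ha)<u(h)<u(ha')$. Write $\omega(\cdot\mid h)$ as a mixture of these extreme points.

When the port acquires history $h$, the walk is at $u(h)$. The controller draws an extreme point from the mixture. It waits until the walk is at $u(ha)$ for an action $a$ in the support, and then executes $a$. Actions take no walk time. After a reading $y$, the walk is at $u(ha)=u(hay)$, so the procedure can repeat. After $\bot$, probing ends and the walk continues.

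The walk cannot skip a grid point, and all target levels lie in $(-1,1)$. Hence probing always ends before absorption.

Let $G_t$ be the history held just before the step from $U_t$ to $U_{t+1}$. In the *free* process the walk moves according to $\Pi$. In the *steered* process it moves from $r$ to $r'$ with probability

$$\Pi(r,r')\,\frac{\Lambda(r',G_t)}{\Lambda(r,G_t)}.\tag{11}$$

These probabilities sum to one because $\Pi$ preserves the mean and $\Lambda(\cdot,G_t)$ is affine. Both processes take their readings from the actual sensors.

**Lemma 4.1 (Steering costs exactly the directed information).** *The steered walk is absorbed almost surely. Its endpoint and the final history have joint law $Q$. The steered expectations*

$$I_t=\mathbb E\ln\frac{\Lambda(U_{t+1},G_t)}{\Lambda(U_t,G_t)}$$

*are nonnegative and satisfy $\sum_{t\ge0}I_t=\mathcal I(Q)$.*

*Proof.* The free walk is absorbed almost surely. By optional stopping, a two-point wait ends at each target with the probability prescribed by the chosen extreme point. The action after $h$ therefore has law $\omega(\cdot\mid h)$.

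Along a final history $h$, these action probabilities multiply to $\alpha(h\bot)$, and the reading probabilities multiply to $P(h)$. A last use of optional stopping gives

$$\mathbb P_{\rm free}(H=h,U_\infty=x)=\alpha(h\bot)P(h)\frac{1+x\,u(h\bot)}2=\alpha_x(h\bot)P(h).\tag{12}$$

The two processes differ only in their walk steps. Put $G_{-1}=\varnothing$. Identity (10) gives $\Lambda(U_t,G_t)=\Lambda(U_t,G_{t-1})$. Thus, on the record of the first $T$ steps, the likelihood ratio of the steered process to the free one telescopes:

$$\prod_{t<T}\frac{\Lambda(U_{t+1},G_t)}{\Lambda(U_t,G_t)}=\Lambda(U_T,G_{T-1}).\tag{13}$$

On the event of absorption at $x$ by time $T$ with final history $h$, this ratio is $\Lambda_x(h)$. By (12) and (8), the steered probability of that event tends to $q_x(h\bot)$ as $T\to\infty$. These limits sum to one, which proves the first two claims.

Each $I_t$ is an average divergence of (11) from $\Pi$, so it is nonnegative. By (13) and bounded convergence,

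$$\sum_{t<T}I_t=\mathbb E\ln\Lambda(U_T,G_{T-1})\longrightarrow\mathbb E_Q\ln\Lambda_X(H)=\mathcal I(Q).\qquad\square$$

### 4.2 Many ports

*Proof of Theorem 3.1(ii).* Fix $\varepsilon>0$ and take $Q$ from Lemma 3.2(c). Choose $T$ so that the steered walk is absorbed by time $T$ with probability at least $1-\varepsilon$. Then choose $\eta>0$ with $\mathcal I(Q)+2T\eta<R\ln2$.

The *ideal system* runs independent steered processes at the $d$ ports for $T$ steps. It answers with the signs of the final positions, breaking ties toward $+1$. By Lemma 4.1 and (2), its risk is at most $L(Q)+\varepsilon$. Since $n(Q)<\nu$, the law of large numbers shows that it exceeds $\lfloor\nu d\rfloor$ probes with probability $o(1)$.

The *coded system* uses the same controllers but chooses the walk steps jointly. For each $t<T$ and each position vector $\mathbf r\in\mathcal G^d$, the shared seed supplies an independent list of

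$$C_t=\lceil e^{d(I_t+2\eta)}\rceil$$

candidates, drawn independently from $\prod_j\Pi(r_j,\cdot)$. At step $t$ the encoder uses the list for the current position. Put

$$\rho_t(\mathbf r')=\prod_j\frac{\Lambda(r'_j,G_{t,j})}{\Lambda(r_j,G_{t,j})},\qquad B_t=e^{d(I_t+\eta)}.$$

The encoder accepts each candidate independently with probability $\rho_t\mathbf 1\{\rho_t\le B_t\}/B_t$. It moves to the first accepted candidate, or to the first candidate if none is accepted, and stores the index.

The indices and the lists determine every position vector, and hence the answers. For large $d$ the indices fit in the label, because

$$\sum_{t<T}\ln C_t\le d(\mathcal I(Q)+2T\eta)+T\ln2\le\lfloor Rd\rfloor\ln2.$$

We now compare the two systems. Given the current state, let $\zeta_t$ be the probability that an ideal step has $\rho_t>B_t$. A candidate is accepted with probability $(1-\zeta_t)/B_t$, and an accepted candidate has the ideal law conditioned on $\rho_t\le B_t$. The two step kernels therefore differ in total variation by at most

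$$\zeta_t+\exp\{-(1-\zeta_t)e^{d\eta}\}.\tag{14}$$

In the ideal system, $\ln\rho_t$ is a sum of $d$ bounded i.i.d. variables with mean $I_t$. Thus $\mathbb E\zeta_t\to0$, and the ideal expectation of (14) tends to zero. Couple the systems step by step, using the same mechanism, controller draws and readings while they agree. Since $T$ is fixed, they agree throughout with probability $1-o(1)$.

Abort the coded system with a default label if it is about to exceed the probe cap. Its risk is then at most $F(\nu,R)+2\varepsilon+o(1)$, and both caps hold for every seed. Fix a value of all its internal randomness with no larger risk. This gives a deterministic scheme. Letting $\varepsilon\to0$ and using (i) completes the proof. □

## 5 Closed forms for the binary symmetric mechanism

Sections 5 and 6 concern the model of [14]. Each $\Theta_j$ is a fair sign, the only sensor flips it with probability $p\in(0,1/2)$, and the loss is the indicator of a wrong answer.

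Let $z$ be the sum of the readings at a port, called its *count*. Put

$$\beta=\tfrac12\ln\frac{1-p}p,\qquad m_z=\tanh(\beta z),\qquad \nu_z=\frac{z\,m_z}{m_1}.$$

The posterior mean is $m_z$, with $m_1=1-2p$, and $0=\nu_0<\nu_1=1<\nu_2<\cdots$. Bayes' rule gives

$$P(y\mid z)=\frac{1+ym_1m_z}2,\qquad m_{z+y}=\frac{m_z+ym_1}{1+ym_1m_z}.$$

Write $\mathbb E_z$ for expectation over the next reading $Y$. Direct substitution gives

$$\mathbb E_zm_{z+Y}=m_z,\qquad \mathbb E_z\nu_{z+Y}=\nu_z+1,\qquad \sigma_z^2:=\operatorname{Var}_z(m_{z+Y})=\frac{m_1^2(1-m_z^2)^2}{1-m_1^2m_z^2}.\tag{15}$$

The power series of the inverse hyperbolic tangent gives

$$\nu_z=\psi(m_z^2),\qquad \psi(t)=\frac1{\beta m_1}\sum_{i\ge1}\frac{t^i}{2i-1}.\tag{16}$$

The function $\psi$ is increasing and strictly convex on $[0,1)$.

Let $M=m_{z(H)}$ be the final posterior mean. The *score* of a law is $s(Q)=\mathbb E[XM]=1-2L(Q)$. Likewise, the score of a scheme is one minus twice its risk. The martingales supplied by (15) have bounded increments, so every admissible law satisfies

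$$\mathbb EM=0,\qquad \mathbb E|H|=\mathbb E\,\nu_{z(H)}.\tag{17}$$

Identities of this kind are standard in sequential analysis [15]. Morris and Strack [9] use them to express sampling costs through the terminal posterior.

**Lemma 5.1 (Certificate).** *Let $\lambda>0$ and $\mu\ge0$. Let $v(z,x)\ge\lambda xm_z$ be bounded, with $v(0,\pm1)=v_0$. Suppose that for each $z$ some function $g_z$ satisfies $\mathbb E_zg_z(Y)\le\mu$ and*

$$\mathbb E_z\exp\{v(z+Y,x)-v(z,x)-g_z(Y)\}\le1\qquad(x=\pm1).$$

*Then every admissible $Q$ satisfies $\lambda s(Q)\le v_0+\mathcal I(Q)+\mu n(Q)$.*

*Proof.* Use the inequality $\mathbb E_{P'}f\le D(P'\|P)+\ln\mathbb E_Pe^f$. At a history $h$ with count $z$, take $P'=q_x(ha\,\cdot)/q_x(ha)$ and let $f$ be the displayed exponent. Multiply by $q_x(ha)$ and sum over $x$. By (3), the terms containing $g_z$ total at most $\mu q(ha)$.

Now sum over $h$. The increments of $v$ are absolutely summable because $v$ is bounded and $n(Q)<\infty$. They telescope to $\mathbb Ev(z(H),X)-v_0$, which is at least $\lambda s(Q)-v_0$. □

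Let $\delta(R)=h_2^{-1}(\max\{1-R,0\})\in[0,1/2]$. For $0<R<1$, direct calculation shows that

$$\tanh t=1-2\delta(R)\quad\Longrightarrow\quad R\ln2+\ln\cosh t=t\,(1-2\delta(R)).\tag{18}$$

**Proposition 5.2 (At most one probe per port on average).** *For $0<\nu\le1$ and $R>0$,*

$$F(\nu,R)=\frac{1-\nu}2+\nu\big[p+(1-2p)\,\delta(R/\nu)\big].$$

*Proof.* The increment $m_{z+Y}-m_z$ has mean zero. Its absolute value is at most $m_1$, since $\tanh$ is subadditive on $[0,\infty)$. By convexity of the exponential, Lemma 5.1 applies with $v=\lambda xm_z$ and $g_z=\mu=\ln\cosh(\lambda m_1)$. Every feasible law therefore has

$$\lambda s\le R\ln2+\nu\ln\cosh(\lambda m_1).$$

If $R<\nu$, use (18) at rate $R/\nu$ with $t=\lambda m_1$. Otherwise let $\lambda\to\infty$. In both cases $s\le\nu m_1(1-2\delta(R/\nu))$.

For equality, read once with probability $\nu$ and flip the reading with probability $\delta(R/\nu)$ to obtain $X$. With the remaining probability, take no reading and let $X$ be fair. □

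At $\nu=1$, the limit of (1) is therefore optimal even among all adaptive allocations of $d$ probes.

**Proposition 5.3 (Special budgets at small rates).** *For each integer $k\ge1$ there is $R_0=R_0(k,p)>0$ such that, for $0<R\le R_0$,*

$$F(\nu_k,R)=p_k+(1-2p_k)\,\delta(R),\qquad p_k=\frac{p^k}{p^k+(1-p)^k}.$$

*Proof.* Read until $|z|=k$, and flip the sign of the count with probability $\delta(R)$ to obtain $X$. By (17) and (5), this law is feasible. It has the stated loss because $m_k=1-2p_k$.

For the converse, put

$$\kappa=1/\psi'(m_k^2),\qquad \mu=\kappa\lambda^2/2,\qquad e_z=m_k^2-m_z^2-\kappa(\nu_k-\nu_z).$$

Strict convexity in (16) gives $e_z>0$ for $|z|\ne k$. Define

$$v(z,x)=\begin{cases}\ln\!\big(\cosh\lambda m_k+x\frac{m_z}{m_k}\sinh\lambda m_k\big)-\mu(\nu_k-\nu_z),&|z|\le k,\\ \lambda xm_z,&|z|\ge k.\end{cases}$$

The two expressions agree at $|z|=k$. We check the conditions of Lemma 5.1 for small $\lambda$.

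For $|z|<k$, expansion gives $v=\lambda xm_z+\lambda^2e_z/2+O(\lambda^3)$, so $v\ge\lambda xm_z$. With $g_z(y)=\mu(\nu_{z+y}-\nu_z)$, the other two conditions hold with equality by (15).

For $|z|\ge k$, take $g_z=\mu$. Uniformly in these $z$,

$$\ln\mathbb E_ze^{v(z+Y,x)-v(z,x)}=\frac{\lambda^2}2\Big(\sigma_z^2+\mathbb E_z\big[e_{z+Y}\mathbf 1\{|z+Y|<k\}\big]\Big)+O(\lambda^3).$$

By (15), $\mathbb E_ke_{k+Y}=\kappa-\sigma_k^2$. At $|z|=k$, the quantity in parentheses is thus $\kappa-P(+1\mid k)e_{k+1}<\kappa$. At $|z|>k$ it equals $\sigma_z^2\le\sigma_k^2$, so it is no larger. Hence the left side is at most $\mu$ for small $\lambda$.

The lemma now gives $\lambda s\le R\ln2+\ln\cosh(\lambda m_k)$. Apply (18) with $t=\lambda m_k$, noting that this $\lambda$ tends to zero with $R$. □

## 6 A strict separation: returning to a port helps

Call a scheme *single-visit* if the probes of each port are consecutive in time. The order of the ports and the decision to leave one may depend on everything seen so far. The final encoder is unrestricted. After reordering probes, this class contains every fixed allocation and every collection of separate sequential tests.

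**Theorem 6.1 (Single-visit schemes miss the frontier).** *In the binary symmetric model with $0<p<1/2$, let $k\ge1$ and suppose that*

$$\nu_k<\nu<\nu_{k+1},\qquad 0<R<R_k:=h_2\!\Big(\frac{m_k}{m_k+m_{k+1}}\Big).$$

*There is $\gamma=\gamma(p,\nu,R)>0$ such that, for every $d$, each possibly randomized single-visit scheme with at most $\nu d$ expected probes and $b\le Rd$ has risk at least $F(\nu,R)+\gamma$.*

Since $m_k<m_{k+1}<2m_k$, we always have $R_k>h_2(1/3)>0.918$. Propositions 5.2 and 5.3 show that the budgets $\nu\le1$ and $\nu=\nu_k$ must be excluded.

The proof first reduces single-visit schemes to threshold tests. It then shows that two different nontrivial threshold tests cannot both be optimal in the unrestricted problem at the same resource prices.

For integers $i,j\ge1$, the *Wald rule* $w=(i,j)$ reads until the count reaches $-i$ or $j$. We also include the rule $w=0$, which reads nothing. By (17), rule $(i,j)$ exits at $j$ with probability $m_i/(m_i+m_j)$ and has mean length

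$$n_w=\frac{(i+j)m_im_j}{m_1(m_i+m_j)}\ge\frac{i+j}2.$$

In particular, only finitely many rules have mean length below any given bound. For $\lambda>0$, put

$$\Phi_w=\sup_{\xi\in\mathbb R}\mathbb E_w\ln\frac{\cosh(\xi+\lambda M)}{\cosh\xi}\in[0,\lambda].$$

The identity $\cosh(\xi+t)\cosh(\xi-t)=\cosh^2\xi+\sinh^2t$ gives $\Phi_{(j,j)}=\ln\cosh(\lambda m_j)$. Also $n_{(j,j)}=\nu_j$.

Let $\mathsf B_t$ be the law on $\{-1,+1\}$ with mean $\tanh t$. If $\mathbb EX=\tanh\xi$, expanding the divergences gives

$$\lambda\mathbb E[XM]-I(X;H)=\mathbb E\ln\frac{\cosh(\xi+\lambda M)}{\cosh\xi}-\mathbb E\,D\big(\mathrm{Law}(X\mid H)\,\|\,\mathsf B_{\xi+\lambda M}\big).\tag{19}$$

**Lemma 6.2 (Reduction to Wald rules).** *For all $\lambda>0$ and $\mu\ge0$, the score $s$ of a single-visit scheme with at most $\nu d$ expected probes and $b\le Rd$ satisfies*

$$\lambda s\le R\ln2+\sup_w\{\Phi_w+\mu(\nu-n_w)\}.$$

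*Proof.* First consider one port read by a stopping rule of finite mean. Let $f$ be the law of its final count. Since $\mathbb EM=0$, this law is a mixture of the exit laws of Wald rules. Rule $0$ has weight $f(0)$ and, if $f(0)<1$, rule $(i,j)$ has weight

$$\frac{(m_i+m_j)f(-i)f(j)}{\mathbb E\max(M,0)}.$$

Equations (17) and (19) then give, for any answer $X$,

$$\lambda\mathbb E[XM]-I(X;H)-\mu\mathbb E|H|\le\sup_w(\Phi_w-\mu n_w).\tag{20}$$

For constant $X$, the same bound follows from $\mathbb EM=0$ and $\Phi_w\ge0$.

Now list the ports in the order visited, with unvisited ports last. Condition on the seed and the earlier histories. The next port is determined, its bit is still fair, and it is read by a stopping rule whose conditional mean is almost surely finite. Apply (20), take expectations and sum over the $d$ positions. By data processing and the chain rule, the information terms total at most $b\ln2$. □

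For fixed $\lambda>0$ and $\mu\ge0$, define

$$\mathcal V(Q)=\lambda s(Q)-\mathcal I(Q)-\mu n(Q),\qquad V=\sup_{Q\text{ admissible}}\mathcal V(Q),\qquad \mathcal O=\{w:\Phi_w-\mu n_w=V\}.$$

**Lemma 6.3 (Few Wald rules can be optimal).** *Every rule satisfies $\Phi_w-\mu n_w\le V$. Either $\mathcal O\subseteq\{0,(1,1)\}$, or $\mathcal O=\{(j,j)\}$ for a single $j$. If $\mathcal O$ is nonempty, then $\mu>0$.*

*Proof.* For $w\ne0$, the function defining $\Phi_w$ is positive at $\xi=0$ and tends to zero as $\xi\to\pm\infty$. It therefore has a maximizer $\xi_w$, and differentiation gives

$$\mathbb E_w\tanh(\xi_w+\lambda M)=\tanh\xi_w.\tag{21}$$

Let $Q_w$ follow rule $w$ and then draw $X$ from $\mathsf B_{\xi_w+\lambda M}$. By (5), (19) and (21), $\mathcal V(Q_w)=\Phi_w-\mu n_w$. Rule $0$ has value zero. This proves the first claim.

*Continuing past an optimal threshold gains nothing.* A *continuation from $j$* is a joint law $\Gamma$ of an answer and further readings that is admissible when started at count $j$. Its gain is

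$$\Delta(\Gamma)=\lambda\mathbb E_\Gamma[X(M-m_j)]-\mathcal I(\Gamma)-\mu n(\Gamma).$$

Suppose that $w=(i,j)\in\mathcal O$. The history $h$ consisting of $j$ positive readings is final under $Q_w$ and has positive mass with each answer. For small $\varepsilon>0$, remove mass $\varepsilon\Gamma(X=x)$ from $(x,h)$, and add mass $\varepsilon\Gamma(x,g)$ to each $(x,hg)$. The terms of (3) and (4) before $h$ are unchanged. The new law is admissible and has objective $V+\varepsilon\Delta(\Gamma)$. Hence $\Delta(\Gamma)\le0$ for every continuation from $j$.

*Optimal rules share their upper threshold.* Suppose that also $w'=(i',j')\in\mathcal O$ with $j'>j$, and put $\xi=\xi_{w'}$. Obtain $\widetilde Q$ from $Q_{w'}$ by cutting the history at its first visit to $j$, keeping $X$. The difference $\mathcal V(Q_{w'})-\mathcal V(\widetilde Q)$ is a nonnegative combination of gains of continuations from $j$. Therefore

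$$\mathcal V(\widetilde Q)\ge V\ge\Phi_{(i',j)}-\mu n_{(i',j)}.$$

The law $\widetilde Q$ follows the deterministic rule $(i',j)$ and has $\mathbb EX=\tanh\xi$. By (5), the divergence term in (19) must vanish for it. Thus, given a first visit to $j$, the mean of $X$ is $\tanh(\xi+\lambda m_j)$.

Let $A$ be the affine function that agrees with $m\mapsto\tanh(\xi+\lambda m)$ at $-m_{i'}$ and $m_{j'}$. Under $Q_{w'}$ we have $\mathbb E[X\mid H]=A(M)$. By optional stopping, $X$ has mean $A(0)$, and it has conditional mean $A(m_j)$ given a first visit to $j$. Hence the two functions agree at the four points

$$-m_{i'}<0<m_j<m_{j'}.$$

By Rolle's theorem, the second derivative of $\tanh$ would have two distinct zeros. It has only one, which is a contradiction.

*Conclusion.* The set $\mathcal O$ is invariant under $(i,j)\mapsto(j,i)$. It therefore contains at most one nonzero rule, and that rule is symmetric.

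If $0\in\mathcal O$, then $V=0$, and rule $(1,1)$ shows that $\mu\ge\ln\cosh(\lambda m_1)$. The function $t\mapsto\ln\cosh\sqrt t$ is concave and vanishes at zero. For $j\ge2$ we have $m_j<jm_1$, so

$$\Phi_{(j,j)}\le(m_j/m_1)^2\ln\cosh(\lambda m_1)<\nu_j\mu.$$

Thus $(j,j)\notin\mathcal O$. Finally, the values $\Phi_0<\Phi_{(1,1)}<\Phi_{(2,2)}<\cdots$ increase strictly, so $\mathcal O$ is empty when $\mu=0$. □

*Proof of Theorem 6.1.* Put $S=1-2F(\nu,R)$. The function $1-2F$ is concave and nondecreasing, so it has a nonnegative supergradient at $(\nu,R)$. Hence there are $c_1,c_2\ge0$ such that every admissible law satisfies

$$s(Q)\le S+c_1(n(Q)-\nu)+c_2(\mathcal I(Q)-R\ln2).\tag{22}$$

We bound single-visit scores strictly below $S$, independently of $d$.

*Case 1: $c_2>0$.* Take $\lambda=1/c_2$ and $\mu=c_1/c_2$. Then (22) gives $V+\mu\nu+R\ln2\le\lambda S$. By Lemma 6.2 at probe price $\mu+t$, it suffices to find $t\ge-\mu$ with

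$$\sup_w\{\Phi_w-\mu n_w+t(\nu-n_w)\}<V.\tag{23}$$

The budget $\nu$ exceeds one and differs from every $\nu_j$. By Lemma 6.3, the mean lengths of the rules in $\mathcal O$ all lie strictly on one side of $\nu$.

If they lie above $\nu$, or if $\mathcal O$ is empty, take $t>0$. Rules with $n_w\ge\nu+1$ contribute at most $V-t$. Each of the finitely many other rules contributes less than $V$ when $t$ is small.

Otherwise $\mu>0$, and we take $-\mu/2<t<0$. Rule $w$ contributes at most $\lambda-\mu n_w/2$, which is below $V-1$ outside a finite set independent of $t$. Each rule in that set contributes less than $V$ when $|t|$ is small. This proves (23).

*Case 2: $c_2=0$.* Let $\chi$ be the affine function with $\chi(\nu_k)=m_k$ and $\chi(\nu_{k+1})=m_{k+1}$. Let $c>0$ be its slope. Mix the rules $(k,k)$ and $(k+1,k+1)$ to have mean length $\nu$, and answer with the sign of the count. Then (22) gives $S\ge\chi(\nu)$.

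By (16), the points $(\nu_i,m_i)$, $i\ge0$, lie on a strictly concave curve. Therefore

$$m_i\le\chi(\nu_i),\quad\text{with equality only for }i\in\{k,k+1\}.\tag{24}$$

By (17), the defect $\chi(n_w)-\mathbb E_w|M|$ vanishes for the four rules with both thresholds in $\{k,k+1\}$. It is positive for every other rule and tends to infinity with $n_w$. It is thus at least some $c_0>0$ for all other rules.

Take $\mu=\lambda c$. Since $\Phi_w\le\lambda\mathbb E_w|M|$, those other rules satisfy

$$\Phi_w+\mu(\nu-n_w)\le\lambda\chi(\nu)-\lambda c_0.$$

For one of the four rules, write $w=(i,j)$ and $t=e^\xi/(2\cosh\xi)$. The two ratios inside the logarithm defining $\Phi_w$ are

$$e^{\lambda m_j}\big[t+(1-t)e^{-2\lambda m_j}\big]\qquad\text{and}\qquad e^{\lambda m_i}\big[1-t+te^{-2\lambda m_i}\big].$$

The brackets sum to at most $1+e^{-2\lambda m_1}$, and the exit side has entropy at least $R_k\ln2$. Gibbs' inequality gives

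$$\Phi_w+\mu(\nu-n_w)\le\lambda\chi(\nu)-R_k\ln2+\ln(1+e^{-2\lambda m_1}).$$

For large $\lambda$, this last bound covers every rule. Lemma 6.2 then yields

$$s\le\chi(\nu)-\frac{(R_k-R)\ln2-\ln(1+e^{-2\lambda m_1})}{\lambda}.$$

For a sufficiently large fixed $\lambda$, the right side is strictly below $\chi(\nu)\le S$. □

**Example 6.4 (An explicit saving).** Take $p=1/5$, so that $m_1=3/5$, $m_2=15/17$ and $\nu_2=50/17$. Rule $(1,2)$ exits at $+2$ with probability $17/42$. When the answer is the sign of the final count, its mean length and risk are

$$\frac{25}{42}+\frac{17}{42}\cdot\frac{50}{17}=\frac{25}{14},\qquad \frac{25}{42}\cdot\frac15+\frac{17}{42}\cdot\frac1{17}=\frac17.$$

By (17) and (24), no admissible law has smaller loss at this budget.

Let $Q$ be the equal mixture of this law and its mirror image. After the first reading $y$, it stops and answers $y$ with probability $1/2$. Otherwise it follows a rule that is now determined, and it answers $-y$ with probability $4/21$. The choice between stopping and continuing is not charged in (4). Hence

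$$\frac{\mathcal I(Q)}{\ln2}=1-h_2(2/21)+\tfrac12h_2(4/21)=0.8975\ldots$$

Thus $F(25/14,\,0.898)=1/7$. By Theorem 6.1, single-visit schemes with this probe budget stay bounded away from risk $1/7$ at every rate below $R_1=h_2(17/42)=0.9736\ldots$

## 7 Peak memory and lookup charges

The finite examples in [14, Section 9] separate peak memory from terminal memory. At linear budgets, this distinction does not change the limiting risk.

**Corollary 7.1 (The same frontier under an all-time memory cap).** *Assume the contract of Section 2 and fix $\nu,R,\varepsilon>0$. For all large $d$, a deterministic controller attains risk at most $F(\nu,R)+\varepsilon$ with at most $\nu d$ probes and $O(d)$ table lookups. Its writable memory, including counters, never exceeds $Rd$ bits. Its read-only tables do not depend on $d$.*

*Proof.* By continuity, choose positive $\nu'<\nu$ and $R'<R$ with $F(\nu',R')\le F(\nu,R)+\varepsilon/3$. Theorem 3.1 supplies a dimension $d_0$ and a deterministic scheme at these smaller budgets whose risk is at most $F(\nu,R)+2\varepsilon/3$. Tabulate its decision tree and decoder.

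Apply this scheme to successive blocks of $d_0$ ports, keeping only the label of each finished block. Answer leftover ports with a constant, which adds at most $d_0/d$ to the risk. The labels occupy at most $R'd$ bits, the current tree node $O(1)$ bits, and the block counter $O(\log d)$ bits. Each block needs a bounded number of lookups. □

The table size may grow rapidly as $\varepsilon\to0$. We give no bound on that dependence.

## 8 Interpretation, distinctness, and open questions

**Interpretation.** With a limited probe budget, some ports can be checked again and others cannot. A controller that returns to ports can postpone this choice until part of its codeword is fixed. The choice then helps the compression, without having to be described. Equation (5) measures the saving.

**Distinctness.** Identity (1) is exact at finite $d$ for one prescribed experiment. Theorem 3.1 optimizes the experiment as well, for every linear probe budget and a larger class of sources. It gives a bound at finite $d$ and is exact in the limit. It does not evaluate $D_d(b)$ or settle the regime of a fixed number of retained bits.

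**Unresolved questions.** The proof of Theorem 3.1(i) works for any finite answer set. The construction uses binary answers in an essential way, because a walk on a line cannot pass a level without hitting it. We do not know whether (6) is attainable with three or more answers. We also have not determined the speed of convergence in Theorem 3.1(ii), or a general closed form for $F$ between the budgets $\nu_k$, $k\ge1$.

## References

[1] Vinay Praneeth Boda and Prakash Narayan. Sampling rate distortion, 2016. arXiv:1607.04143.

[2] Mark Braverman, Ankit Garg, Denis Pankratov, and Omri Weinstein. From information to exact communication. In *Proceedings of the ACM Symposium on Theory of Computing*, 2013.

[3] Prahladh Harsha, Rahul Jain, David McAllester, and Jaikumar Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1), 2010.

[4] Alon Kipnis, Stefano Rini, and Andrea J. Goldsmith. Indirect rate-distortion function of a binary i.i.d source, 2015. arXiv:1505.04875.

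[5] Ruho Kondo, Yuki Sato, Hiroshi Yano, Yota Maeda, Kosuke Ito, and Naoki Yamamoto. Random access codes: Explicit constructions, optimality, and classical–quantum gaps, 2026. arXiv:2604.21274.

[6] Gerhard Kramer. *Directed Information for Channels with Feedback*. PhD thesis, ETH Zürich, 1998.

[7] Xi Liu, Osvaldo Simeone, and Elza Erkip. Energy-efficient sensing and communication of parallel Gaussian sources, 2012. arXiv:1202.4098.

[8] James L. Massey. Causality, feedback and directed information. In *Proceedings of the International Symposium on Information Theory and Its Applications*, 1990.

[9] Stephen Morris and Philipp Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

[10] Hari Palaiyanur, Cheng Chang, and Anant Sahai. The source coding game with a cheating switcher, 2007. arXiv:0712.2870.

[11] Haim Permuter and Tsachy Weissman. Source coding with a side information "vending machine", 2009. arXiv:0904.2311.

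[12] Osvaldo Simeone. Source coding with in-block memory and causally controllable side information, 2013. arXiv:1301.0926.

[13] Anatoliy V. Skorokhod. *Studies in the Theory of Random Processes*. Addison-Wesley, 1965.

[14] Brian Theory. Memory–prediction tradeoffs for a shared binary mechanism: Noisy random access, adaptive sampling, and executable state costs. Technical note, version 3.0, 13 November 2026.

[15] Abraham Wald. *Sequential Analysis*. Wiley, 1947.

[16] Lei Zhao, Yeow-Khiang Chia, and Tsachy Weissman. Compression with actions, 2012. arXiv:1204.2331.
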